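# The Cost of Going Pairwise: Tight Depth–Width Bounds for Simulating Hypergraph Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypergraph message passing layer cannot in general be reproduced by one pairwise layer on the same vertices. This separation, due to Lei et al., does not cover deeper networks, auxiliary vertices or edge attributes. We allow all three and determine the cost of the simulation for networks with smooth message and update functions. Fix $k\ge3$, and consider an $n$-vertex hypergraph with $C$ feature channels whose largest hyperedges have size $k$ and form a constant fraction of all $k$-sets. For pairwise networks with $N\ge n$ vertices and width $w\ge(k+3)C$, the optimal depth for exactly simulating the hardest smooth layer is

$$\Theta\left(\Big(1+\frac{(nC/w)^{\lceil k/2\rceil}}{N}\Big)\Big(1+\frac{(nC/w)^{\lfloor k/2\rfloor}}{N}\Big)\right).$$

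The lower bound holds for an explicit layer, even if agreement is required only on an open set. We obtain the corresponding tight formula for simulating networks of every order $d<k$. For every hypergraph with largest hyperedge size $k$, we also show that pairwise networks of width $w\ge C$ and unrestricted size represent all smooth layers if and only if $2w\ge kC$. Finally, for scalar features and almost every $k$-uniform hypergraph, the depth lower bound holds up to a logarithmic factor for the product layer of Lei et al. It then survives approximation to an accuracy determined by a derivative bound.

## 1 Introduction

Hypergraph networks update a vertex from whole groups of vertices, whereas graph networks and Transformers exchange messages between pairs. Lei et al. [1] justify their hypergraph backbone by an irreducibility theorem. Unless a hypergraph has a strong local symmetry, it carries a layer that no single pairwise layer on the same vertex set represents exactly.

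However, their proof uses the fact that a vertex cannot tell its neighbors apart. Once messages may depend on the identities of their endpoints, one sufficiently wide pairwise layer can copy the whole input to every vertex, and the obstruction disappears. Depth and auxiliary vertices offer further ways around it. What remains is a quantitative question: *how much depth, how much width and how many vertices does pairwise message passing need to replace one hypergraph layer?*

We answer this question up to constant factors for dense hypergraphs of fixed rank and networks built from smooth functions. For example, take scalar features, a dense 3-uniform hypergraph, no auxiliary vertices and width $w\ge6$. The optimal worst-case depth is then $\Theta(1+n/w^2)$, so constant depth becomes possible at width $\Theta(\sqrt n)$. This includes the complete hypergraph, which the theorem of [1] exempts.

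Counting the Taylor coefficients of the network gives only $\Omega(n/w^3)$ in this example. Our main tool is a sharper count. We regard the output as a stationary value of a Lagrangian, so that an interaction among $k$ vertices is determined by forward and backward expansions of order only $\lfloor k/2\rfloor$.

Our contributions are the following.

- We prove matching upper and lower bounds on the depth of exact simulation for dense hypergraphs of fixed rank $k$, at every width $w\ge(k+3)C$ and for every number of auxiliary vertices. The bounds cover smooth networks of every order $2\le d<k$ (Theorem 3.1).
- We find, for every hypergraph, the exact width below which no depth and no number of auxiliary vertices suffice for smooth networks (Theorem 3.2).
- We prove an approximate version for the product layer of [1] on random hypergraphs, for networks with bounded derivatives (Theorem 3.3).
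- In the original single-layer setting, and for hypergraphs without isolated vertices, we replace the necessary condition of [1] by a necessary and sufficient one (Proposition 3.4).

## 2 Related Work

### 2.1 Pairwise and Higher-order Message Passing

The closest result is the theorem of Lei et al. [1], whose hypergraph layer we adopt. Jiang et al. [2] prove a hierarchy of hypergraph invariants for architectures without vertex identifiers, and Luo et al. [3] derive an arity hierarchy from Weisfeiler–Leman tests. These results concern the structures that a model can distinguish. Our networks know the hypergraph and every vertex identity in advance. Rommens et al. [4] show that interaction order, defined through additive decompositions, is independent of the representation. That invariant does not constrain compositions of layers. Baris [5] simulates simplicial message passing on a graph with one vertex per cell, with a sharp factor of two in depth.

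Loukas [6] obtains depth–width lower bounds from distributed computing, with messages of finitely many bits. Sanford et al. [7] separate third-order attention from one layer of finite-precision pairwise attention. Dooley et al. [8] obtain limitations of deep real-valued Transformers from VC dimension bounds. We know of no earlier matching bounds for simulating a hypergraph layer in terms of depth, width and vertex count.

### 2.2 Counting Arguments and Distributed Simulation

Counting derivatives to exclude smooth superpositions goes back to Hilbert and Ostrowski [9], and Filom et al. [10] study the resulting differential constraints on neural networks. The negative half of Theorem 3.2 is an application of this classical argument. Lower bounds from transcendence degree and from sign patterns are also standard [11, 18, 19]. Saha et al. [12] combine low-degree simulation of analytic gates with reverse differentiation to bound the cost of evaluating Transformers.

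Our truncation lemma adapts the $2n+1$ theorem of perturbation theory [13] to the Lagrangian form of backpropagation [14]. Our upper bound uses the block partition that Dolev et al. [15] employ for distributed subgraph detection. The new steps are the parameter count derived from the truncation (Lemma A.5) and the resulting tight trade-off.

## 3 Theoretical Results on the Cost of Simulation

Let $\mathcal K=(V,\mathcal E)$ be a finite simple hypergraph with $n$ vertices and features $x_v\in\mathbb R^C$. Its *rank* $k$ is the largest size of a hyperedge. Write $\mathcal E_k$ for the hyperedges of that size and $\delta=|\mathcal E_k|/\binom nk$ for their *density*. As in [1], a *hypergraph layer* is a map

$$\mathcal T(X)_v=\eta_{\mathcal K}\Big(x_v,\sum_{e\in\mathcal E:\,v\in e}\mu_{\mathcal K}\big(x_v,\{\!\{x_u:u\in e\setminus\{v\}\}\!\}\big)\Big).\tag{1}$$

Except in Proposition 3.4, both functions take values in $\mathbb R^C$. The layer is *smooth* if $\eta_{\mathcal K}$ is $C^\infty$ and $\mu_{\mathcal K}$ is $C^\infty$ for each size of its multiset argument.

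A *network of order $d\ge2$, depth $L\ge1$, width $w\ge C$ and size $N$* has a vertex set $W\supseteq V$ with $|W|=N$. Its states $h_p^\ell\in\mathbb R^w$ start from $h_v^0=(x_v,0)$ on $V$ and from zero elsewhere. They evolve by

$$s_p^\ell=\sum_{q\in W^{d-1}}\mu_{p,q}^\ell\big(h_p^{\ell-1},h_{q_1}^{\ell-1},\dots,h_{q_{d-1}}^{\ell-1}\big),\qquad h_p^\ell=\eta_p^\ell\big(h_p^{\ell-1},s_p^\ell\big).\tag{2}$$

The *gates* $\mu_{p,q}^\ell:\mathbb R^{dw}\to\mathbb R^w$ and $\eta_p^\ell:\mathbb R^{2w}\to\mathbb R^w$ are arbitrary $C^\infty$ functions, chosen separately for every index. The output $\mathcal G(X)_v$ consists of the first $C$ coordinates of $h_v^L$.

Order $d=2$ is pairwise message passing. Since the gates may depend on their indices, the model includes arbitrary fixed edge attributes, vertex identifiers, positional encodings and a different graph in each layer. Remark A.11 covers attention, ReLU and max aggregation.

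For $2\le d<k$, split $k=k_1+\dots+k_d$ into integers that differ by at most one, and put

$$m=\frac{nC}{w},\qquad \Phi=\prod_{i=1}^d\Big(1+\frac{m^{k_i}}{N}\Big).\tag{3}$$

Our hard layer has output coordinates

$$\mathcal T^{\exp}(X)_{v,j}=\sum_{e\in\mathcal E_k:\,v\in e}\ \sum_{\substack{c:e\to[C]\\ c(v)=j}}\exp\Big(\prod_{u\in e}x_{u,c(u)}\Big).\tag{4}$$

It has the form (1), because the inner sum is symmetric in the members of $e\setminus\{v\}$. For $C=1$ it is simply $\sum_{e}\exp(\prod_{u\in e}x_u)$, summed over the hyperedges of size $k$ that contain $v$.

**Theorem 3.1 (Tight cost of simulation).** *Let $2\le d<k$, let $\mathcal K$ have rank $k$ and density $\delta$, and let $N\ge n$.*

1. *If $w\ge(k+3)C$, every smooth layer on $\mathcal K$ is computed exactly by a network of order $d$, width $w$, size $N$ and depth at most $3(2k+7)^k\,\Phi$.*
2. *For every $w\ge C$, a network of order $d$, width $w$ and size $N$ that agrees with $\mathcal T^{\exp}$ on a nonempty open set has depth at least $c_k\,\delta\,\Phi$. Here $c_k>0$ depends only on $k$.*

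For fixed $k$, density bounded away from zero and $w\ge(k+3)C$, the optimal worst-case depth is therefore $\Theta(\Phi)$. It is bounded exactly when $w=\Omega\big(nC/N^{1/\lceil k/d\rceil}\big)$. The table shows the pairwise case with $C=1$ and $N=n$.

| Rank $k$ | Optimal depth | Width needed for constant depth |
|---|---|---|
| 3 | $\Theta(1+n/w^2)$ | $\Theta(n^{1/2})$ |
| 4 | $\Theta(1+n^2/w^4)$ | $\Theta(n^{1/2})$ |
| 5 | $\Theta(1+n^2/w^3+n^3/w^5)$ | $\Theta(n^{2/3})$ |
| 6 | $\Theta(1+n^4/w^6)$ | $\Theta(n^{2/3})$ |

The next result treats small widths and needs no density assumption.

**Theorem 3.2 (Exact width threshold).** *Let $\mathcal K$ have rank $k$, and let $d\ge2$ and $w\ge C$. If $dw\ge kC$, every smooth layer on $\mathcal K$ is computed by a network of order $d$, width $w$ and depth three, using auxiliary vertices. If $dw<kC$, some real-analytic layer on $\mathcal K$ agrees on no nonempty open set with any network of order $d$ and width $w$, whatever its depth and size.*

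In particular, at the input width $w=C$, pairwise networks represent all smooth layers on $\mathcal K$ if and only if no hyperedge has more than two vertices.

For approximation, take $C=1$ and the product layer used as a witness in [1]:

$$\Pi_{\mathcal K}(X)_v=\sum_{e\in\mathcal E:\,v\in e}\ \prod_{u\in e\setminus\{v\}}x_u .$$

Order $V$. For a $k$-set $S$ with least element $v$, let $D_S\mathcal G$ be the derivative of $\mathcal G_v$ taken once in each $x_u$, $u\in S\setminus\{v\}$. If $\mathcal K$ is $k$-uniform, $D_S\Pi_{\mathcal K}$ is identically $1$ for $S\in\mathcal E$ and identically $0$ otherwise.

**Theorem 3.3 (Robust separation).** *Fix $2\le d<k\le n\le N$ and $w\ge1$, and let $M=\binom nk$. Form $\mathcal K$ by including each $k$-set independently with probability $1/2$. There is $c'_k>0$, depending only on $k$, such that with probability at least $1-e^{-M/16}$, every network $\mathcal G$ of order $d$, width $w$, size $N$ and depth*

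$$L\le c'_k\max\Big\{\frac{m^{\lceil k/d\rceil}}{N},\ \frac{\Phi}{\log n}\Big\}\tag{5}$$

*has both of the following properties.*

1. *At every input $X$, the test $D_S\mathcal G(X)>1/2$ misclassifies more than a quarter of the $k$-sets as hyperedges or non-hyperedges.*
2. *If all partial derivatives of order $k$ of the outputs are bounded in absolute value by $B\ge1$ on $[0,1]^n$, then $\sup_{[0,1]^n}\|\mathcal G-\Pi_{\mathcal K}\|_\infty\ge\frac14(8kB)^{-(k-1)}$.*

The first term of (5) has no logarithm, so the width threshold for constant depth is unchanged.

Our theorems assume smoothness and limited width, which [1] does not. Remark A.12 shows that both assumptions are unavoidable in our stronger model. The original setting has the following exact answer. Let $\mathcal F_v=\{e\setminus\{v\}:v\in e\in\mathcal E\}$ and $U_v=\bigcup_{A\in\mathcal F_v}A$.

**Proposition 3.4 (The single-layer setting).** *Suppose that $U_v\ne\emptyset$ for all $v$. Allow arbitrary functions and arbitrary message and output dimensions. Every layer (1) on $\mathcal K$ can be written as $\eta_G\big(x_v,\sum_{u\in N_G(v)}\mu_G(x_v,x_u)\big)$, for a simple undirected graph $G$ on $V$, if and only if there are sets $R(j)\subseteq\{0,\dots,j\}$ such that*

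$$\mathcal F_v=\{A\subseteq U_v:|A|\in R(|U_v|)\}\quad\text{for all }v.$$

The condition of [1] lets the set $R$ depend freely on $v$. It is not sufficient, as the disjoint union of a triangle and one hyperedge of size three shows.

## 4 Methodology

This section proves Theorem 3.1(1). The other proofs are in Appendix A.

### 4.1 Scheduling the Hyperedges

Put $\sigma=\lfloor w/((k+3)C)\rfloor\ge1$ and partition $V$ into $t=\lceil n/\sigma\rceil$ blocks of at most $\sigma$ vertices. Since $\sigma\ge w/(2(k+3)C)$, we have $t\le(2k+7)\max\{1,m\}$.

For each incidence $v\in e$, list the members of $e$ with $v$ first, and repeat $v$ if necessary to reach length $k$. The blocks containing these vertices give the incidence a *type* in $[t]^k$. Cut the type into $d$ consecutive *labels* of lengths $k_1,\dots,k_d$.

For each $i$, partition the label set $[t]^{k_i}$ into $\lceil t^{k_i}/N\rceil$ batches of at most $N$ labels. The network runs one *round* for each choice of one batch per index $i$. In that round, the labels of the $i$-th batch are assigned to distinct vertices of $W$, which we say *play role $i$*. A vertex may play several roles, with at most one label in each. Every type occurs in exactly one round, where it corresponds to exactly one tuple of vertices in roles $1,\dots,d$.

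### 4.2 Simulating One Round

Each state has room for the vertex's own input, an accumulator in $\mathbb R^C$, the features of $k$ blocks, and a buffer of $\sigma$ vectors in $\mathbb R^C$. This takes $2C+(k+1)\sigma C\le w$ coordinates. A message from a single vertex $u$ is sent using the tuple $q=(u,\dots,u)$. A round has three layers.

**Loading.** Each vertex receives the features of the blocks named by its labels. There are at most $k_1+\dots+k_d=k$ such blocks. Senders write into disjoint coordinates, so summation loses nothing.

**Evaluation.** Let $p,q_1,\dots,q_{d-1}$ play roles $1,\dots,d$. Together they hold every feature needed by an incidence of their type. The message $\mu_{p,q}$ has one slot for each vertex $v$ of the first block of that type. This slot contains the sum of the terms $\mu_{\mathcal K}$ in (1) over the incidences $v\in e$ of that type. All other messages are zero. Vertex $p$ overwrites its buffer with the aggregate.

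**Return.** Each vertex in role 1 sends each buffer slot to the corresponding vertex $v$, which adds what it receives to its accumulator.

After the last round, every incidence has been counted exactly once. The last update also applies $\eta_{\mathcal K}$ to the input and the accumulator. All gates are smooth, and the depth is

$$3\prod_{i=1}^d\big\lceil t^{k_i}/N\big\rceil\le3\prod_{i=1}^d(2k+7)^{k_i}\Big(1+\frac{m^{k_i}}N\Big)=3(2k+7)^k\,\Phi .\qquad\square$$

## 5 Conclusion

We have turned a single-layer impossibility theorem into a tight resource trade-off. For dense hypergraphs of fixed rank and $w\ge(k+3)C$, the block schedule of Section 4 is optimal up to a constant factor among all smooth networks of the same order, width and size. Edge attributes and vertex identifiers do not remove this cost, and formula (3) gives what auxiliary vertices save.

## References

[1] M. Lei, G. Xie, S. Li, S. Ying, S. Du, J.-H. Yong, N. Zheng, and Y. Gao. Vision Correlators: Correlation-driven visual understanding with hypergraphs. *NeurIPS*, 2026.

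[2] F. Jiang et al. The Width Wall: A strict expressivity hierarchy for hypergraph neural networks. arXiv:2605.13690, 2026.

[3] Z. Luo, J. Mao, J. B. Tenenbaum, and L. P. Kaelbling. On the expressiveness and generalization of hypergraph neural networks. arXiv:2303.05490, 2023.

[4] C. Rommens, P. Traversa, G. Ferraz de Arruda, and Y. Moreno. Beyond expressiveness in pairwise and higher-order models. arXiv:2609.26031, 2026.

[5] N. Baris. Hasse refinement and message-passing depth for sheaf-inspired learning. arXiv:2611.34968, 2026.

[6] A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

[7] C. Sanford, D. Hsu, and M. Telgarsky. Representational strengths and limitations of transformers. *NeurIPS*, 2023.

[8] G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak, and A. Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999, 2026.

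[9] A. Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Math. Z.*, 8, 1920.

[10] K. Filom, K. P. Kording, and R. Farhoodi. PDE constraints on smooth hierarchical functions computed by neural networks. arXiv:2005.08859, 2020.

[11] P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[12] B. Saha, Y. Xu, C. Ye, and H. Yu. On the computational hardness of transformers. arXiv:2603.11332, 2026.

[13] X. Gonze. Perturbation expansion of variational principles at arbitrary order. *Phys. Rev. A*, 52, 1995.

[14] Y. LeCun. A theoretical framework for back-propagation. *Connectionist Models Summer School*, 1988.

[15] D. Dolev, C. Lenzen, and S. Peled. "Tri, tri again": Finding triangles and small subgraphs in a distributed setting. *DISC*, 2012.

[16] A. Baker. *Transcendental Number Theory*. Cambridge University Press, 1975.

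[17] A. S. Besicovitch. On the linear independence of fractional powers of integers. *J. London Math. Soc.*, 15, 1940.

[18] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

[19] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[20] A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 114, 1957.

# Appendix

## A Proofs of the Separation Results

### A.1 Formal setup

Let $I=V\times[C]$ index the input and output coordinates, and put $\nu=|I|=nC$, so that $m=\nu/w$. When $2\le d<k$, write

$$a=\lfloor k/2\rfloor,\qquad b=\lceil k/2\rceil,\qquad \beta=\lceil k/d\rceil,\qquad \rho=k-d(\beta-1).$$

Then $2\le\beta\le b$ and $1\le\rho\le d$, and

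$$\Phi=(1+m^\beta/N)^\rho\,(1+m^{\beta-1}/N)^{d-\rho}.$$

If $N\ge m^\beta$, then $\Phi\le2^d$. Constants in $O_k(\cdot)$ depend only on $k$, and logarithms are natural.

**Definition A.1 (Description).** Fix $V,C,d,L,w,N$. A family of derivatives $\partial^\gamma\mathcal G_i$ has a *description with $P$ parameters and degree $\Delta$* if there are polynomials $Q_{i,\gamma}\in\mathbb Z[\theta_1,\dots,\theta_P]$ of degree at most $\Delta$ with the following property. For every network $\mathcal G$ of these dimensions and every input $X$, some $\theta\in\mathbb R^P$ satisfies $\partial^\gamma\mathcal G_i(X)=Q_{i,\gamma}(\theta)$ for the whole family.

**Lemma A.2 (Transfer to analytic layers).** *Let $\mathcal T:\mathbb R^I\to\mathbb R^I$ be real-analytic and agree with a network on a nonempty open set. If a family of derivatives has a description with $P$ parameters, then at any point of $\mathbb R^I$, at most $P$ of the corresponding derivatives of $\mathcal T$ are algebraically independent over $\mathbb Q$.*

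*Proof.* Any $P+1$ of the polynomials $Q_{i,\gamma}$ satisfy a nonzero polynomial relation over $\mathbb Q$, since $\mathbb Q(\theta_1,\dots,\theta_P)$ has transcendence degree $P$. The corresponding derivatives of the network satisfy this same relation at every input. Hence those of $\mathcal T$ satisfy it on an open set, and by analyticity they satisfy it everywhere. $\square$

**Centering.** Fix a network, an input $X$ and an integer $r\ge1$, and write nearby inputs as $X+\xi$. Subtract from every state, message and aggregate its value at $X$. Then replace each gate by its Taylor polynomial of degree $r$ at the point where it is evaluated. By the chain rule, the output derivatives of orders $1,\dots,r$ at $X$ are unchanged.

The resulting *centered network* has the form (2), with polynomial gates that have no constant terms. Its initial states are $(\xi_v,0)$ or zero. All its states and aggregates are polynomials in $\xi$ without constant terms.

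**Lemma A.3 (Direct count).** *The derivatives of orders $1,\dots,r$ have a description of degree $2Lr$ with at most $2LN^dw\binom{dw+r}{r}$ parameters.*

*Proof.* Let $\theta$ list the coefficients of the centered gates. There are $L(N^d+N)$ gates, each with $w$ outputs and at most $dw$ arguments, which gives the count.

Assign level $2\ell-1$ to $s^\ell$ and level $2\ell$ to $h^\ell$. We claim that at level $t$, the coefficient of a monomial of degree $j\ge1$ in $\xi$ is an integer polynomial in $\theta$ of degree at most $jt$. This holds at level zero. At level $t\ge1$, each term of such a coefficient is one parameter times a product of earlier coefficients, whose monomials have degrees summing to $j$. Its degree is therefore at most $1+j(t-1)\le jt$.

Derivatives are integer multiples of the coefficients at level $2L$. $\square$

### A.2 Truncation at half the order

Center the network with $r=k-1$, and introduce new variables $y=(y_i)_{i\in I}$. Let $\hat y_p\in\mathbb R^w$ be $(y_p,0)$ for $p\in V$ and zero otherwise. Put

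$$F(\xi,y)=\sum_{p\in W}\langle\hat y_p,h_p^L(\xi)\rangle ,$$

and let $F_k$ be its homogeneous part of degree $k$. For $|\gamma|=k-1$, the coefficient of $y_i\xi^\gamma$ in $F_k$ is $\partial^\gamma\mathcal G_i(X)/\gamma!$. We call a pair $(\ell,p)\in[L]\times W$ a *site*.

**Lemma A.4 (Half-order truncation).** *One can attach to each site a list $z_{\ell,p}$ of $6w$ polynomials in $(\xi,y)$, of degree at most $a$ and without constant terms, such that $F_k$ is the degree-$k$ part of*

$$\sum_{\ell=1}^L\ \sum_{p_1,\dots,p_d\in W}R_{\ell,p_1,\dots,p_d}\big(z_{\ell,p_1},\dots,z_{\ell,p_d}\big)$$

*for some real polynomials $R_{\ell,p_1,\dots,p_d}$.*

*Proof.* **Step 1: a Lagrangian.** Treat $Z=(h_p^\ell,s_p^\ell,\lambda_p^\ell,\zeta_p^\ell)_{\ell\ge1,\,p\in W}$ as free variables, each in $\mathbb R^w$. Keep $h^0$ as the given linear function of $\xi$. Define

$$\begin{aligned}\Lambda(Z)={}&\sum_p\langle\hat y_p,h_p^L\rangle+\sum_{\ell,p}\big\langle\lambda_p^\ell,\ \eta_p^\ell(h_p^{\ell-1},s_p^\ell)-h_p^\ell\big\rangle\\&+\sum_{\ell,p}\Big\langle\zeta_p^\ell,\ \sum_q\mu_{p,q}^\ell(h_p^{\ell-1},h_{q_1}^{\ell-1},\dots,h_{q_{d-1}}^{\ell-1})-s_p^\ell\Big\rangle .\end{aligned}$$

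This is a polynomial in $Z$, $\xi$ and $y$.

**Step 2: a stationary point.** Give $h$ and $s$ their values in the centered network. The derivatives of $\Lambda$ in $\lambda$ and $\zeta$ then vanish. The derivatives in $h$ and $s$ vanish if

$$\lambda_p^L=\hat y_p,\qquad \zeta_p^\ell=\Big(\frac{\partial\eta_p^\ell}{\partial s_p^\ell}\Big)^{\!\top}\lambda_p^\ell,$$

$$\lambda_p^\ell=\Big(\frac{\partial\eta_p^{\ell+1}}{\partial h_p^\ell}\Big)^{\!\top}\lambda_p^{\ell+1}+\sum_{p',q}\Big(\frac{\partial\mu_{p',q}^{\ell+1}}{\partial h_p^\ell}\Big)^{\!\top}\zeta_{p'}^{\ell+1}\qquad(\ell<L).$$

These equations define $\lambda^L,\zeta^L,\lambda^{L-1},\dots$ in turn, as polynomials in $(\xi,y)$ that are homogeneous of degree one in $y$. We obtain a vector $Z^*$ of polynomials without constant terms such that

$$\nabla_Z\Lambda(Z^*)=0,\qquad \Lambda(Z^*)=F .$$

**Step 3: truncation.** Obtain $\bar Z$ from $Z^*$ by deleting all monomials of total degree greater than $a$. Expand $\Lambda$ around $Z^*$. The linear term vanishes, so every term of $\Lambda(\bar Z)-F$ is a polynomial in $(\xi,y)$ times at least two entries of $\bar Z-Z^*$. Each such entry contains only monomials of degree at least $a+1$. Since $2a+2>k$, the polynomials $\Lambda(\bar Z)$ and $F$ have the same degree-$k$ part.

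Finally, let $z_{\ell,p}=(\bar h_p^{\ell-1},\bar h_p^\ell,\bar s_p^\ell,\bar\lambda_p^\ell,\bar\zeta_p^\ell,\hat y_p)$, with $\bar h^0=h^0$. Each term of $\Lambda(\bar Z)$ involves the lists of at most $d$ sites, all in the same layer. $\square$

**Lemma A.5 (Refined count).** *Let $w\le\nu$ and $1\le i\le\rho$. The derivatives of order $k-1$ have a description of degree $k+1$ with*

$$O_k\Big(L\nu^k\Big[\Big(\frac N{m^\beta}\Big)^i+\frac N{m^b}\Big]\Big)$$

*parameters.*

*Proof.* **Step 1: atoms and words.** Split each polynomial in $z_{\ell,p}$ into its homogeneous parts of degrees $1,\dots,a$, and call these the *atoms* of the site. Each site has $6w$ atoms of each degree, some of which may be zero.

A *word* is a finite, possibly empty, sequence of atoms of one site. Its degree is the sum of their degrees, and $A_\omega$ denotes the product of the atoms in the word $\omega$. A positive integer $j$ has $2^{j-1}$ compositions, so a site has at most $(12w)^j$ words of degree $j$. This bound also holds for $j=0$.

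By Lemma A.4, $F_k$ is a linear combination of products $A_{\omega_1}\cdots A_{\omega_d}$, where the words belong to sites of one layer and their degrees sum to $k$.

**Step 2: the heaviest words.** In each product, order the words by decreasing degree. We claim that the first $i$ words have total degree at least $i\beta$. This is clear if the $i$-th word has degree at least $\beta$. Otherwise the last $d-i$ words each have degree at most $\beta-1$. The first $i$ then have total degree at least

$$k-(d-i)(\beta-1)=i(\beta-1)+\rho\ge i\beta .$$

Collecting the products according to their first $i$ words gives

$$F_k=\sum_{\ell}\ \sum_{p_1,\dots,p_i}\ \sum_{\omega_1,\dots,\omega_i}A_{\omega_1}\cdots A_{\omega_i}\;g_{\ell,p,\omega}.\tag{6}$$

The inner sum runs over all tuples of words at the sites $(\ell,p_1),\dots,(\ell,p_i)$ whose total degree $j$ satisfies $i\beta\le j\le k$. Each $g_{\ell,p,\omega}$ is a homogeneous polynomial of degree $k-j$, possibly zero. The index set of (6) does not depend on the network or on $X$.

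**Step 3: counting.** Take as parameters the coefficients of all atoms and of all the polynomials $g$. By (6), each coefficient of $F_k$ is a fixed integer polynomial of degree at most $k+1$ in these parameters.

A homogeneous polynomial of degree $j$ in $(\xi,y)$ has at most $(2\nu)^j$ coefficients. Since $w\le\nu$, the polynomials $g$ contribute at most

$$LN^i\sum_{j=i\beta}^k(k+1)^i(12w)^j(2\nu)^{k-j}=O_k\big(LN^iw^{i\beta}\nu^{k-i\beta}\big)=O_k\big(L\nu^k(N/m^\beta)^i\big)$$

parameters. The atoms contribute $O_k(LNw\nu^a)$. Since $m\le\nu$, we have $w\nu^a=\nu^k/(m\nu^{b-1})\le\nu^k/m^b$, which gives the second term. $\square$

**Corollary A.6 (Two descriptions).** *If $N<m^\beta$, the derivatives of order $k-1$ have*

1. *a description of degree $k+1$ with $O_k(L\nu^kN/m^\beta)$ parameters, and*
2. *a description of degree $2kL$ with $O_k(L\nu^k/\Phi)$ parameters.*

*Proof.* The hypothesis gives $m>1$, so $w<\nu$. Part 1 is Lemma A.5 with $i=1$, because $\beta\le b$.

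For part 2, suppose first that $\rho=d$ or $N<m^{\beta-1}$. Then $\Phi\le2^dm^k/N^d$. Lemma A.3 with $r=k-1$ gives $O_k(LN^dw^k)=O_k(L\nu^kN^d/m^k)$ parameters, as required.

Otherwise $\rho<d$ and $N\ge m^{\beta-1}$. Then $k\ge\rho\beta+\beta-1$, so

$$k+1\ge(\rho+1)\beta=2(\beta+\rho-1)+(\rho-1)(\beta-2)\ge2(\beta+\rho-1).$$

Thus $\beta+\rho-1\le b$. Using $m^\beta/N\le m$, we get

$$\Phi\le2^d\Big(\frac{m^\beta}N\Big)^\rho\le2^d\,\frac{m^{\beta+\rho-1}}N\le2^d\,\frac{m^b}N .$$

Both bracketed terms of Lemma A.5 with $i=\rho$ are therefore at most $2^d/\Phi$. The degree bound holds because $k+1\le2kL$. $\square$

### A.3 The depth lower bound

We use two classical facts. Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ [17]. By the Lindemann–Weierstrass theorem [16], the exponentials of algebraic numbers that are linearly independent over $\mathbb Q$ are algebraically independent over $\overline{\mathbb Q}$.

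**Lemma A.7 (Independent interactions).** *At some input, $\mathcal T^{\exp}$ has $|\mathcal E_k|\,C^k$ derivatives of order $k-1$ that are algebraically independent over $\mathbb Q$.*

*Proof.* Let the $\nu$ input coordinates be square roots of distinct primes. For $e\in\mathcal E_k$ and $c:e\to[C]$, put $t_{e,c}=\prod_{u\in e}x_{u,c(u)}$. These numbers are square roots of distinct squarefree integers, so the numbers $\exp(t_{e,c})$ are algebraically independent over $\overline{\mathbb Q}$.

Choose one vertex $v\in e$, and differentiate the output $(v,c(v))$ once in each variable $x_{u,c(u)}$ with $u\in e\setminus\{v\}$. Only the term $(e,c)$ of (4) depends on all these variables. Its derivative is $\exp(t_{e,c})$ times a nonzero polynomial in the inputs with nonnegative integer coefficients. At our input, that polynomial takes a positive algebraic value. Multiplication by nonzero algebraic numbers preserves algebraic independence over $\overline{\mathbb Q}$. $\square$

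*Proof of Theorem 3.1(2).* If $N\ge m^\beta$, then $L\ge1\ge2^{-k}\delta\Phi$. Otherwise, Lemmas A.2 and A.7 and Corollary A.6(2) give

$$\frac{\delta\,\nu^k}{k^k}\le\delta\binom nkC^k=|\mathcal E_k|\,C^k\le O_k\Big(\frac{L\nu^k}{\Phi}\Big).$$

Hence $L\ge c_k\delta\Phi$. $\square$

### A.4 The width threshold

*Proof of Theorem 3.2.* **Step 1: $dw\ge kC$.** Introduce $d$ auxiliary vertices for each incidence $v\in e$. The first layer distributes the at most $kC$ input coordinates of $e$ among them, at most $w$ to each. In the second layer, one message involving these $d$ vertices evaluates the term $\mu_{\mathcal K}$ of that incidence, and the first of them stores it. In the third layer, $v$ sums these terms and applies $\eta_{\mathcal K}$, having kept $x_v$ throughout.

**Step 2: a hard layer for $dw<kC$.** Let $\alpha=(\alpha_1,\dots,\alpha_k)$ range over tuples with $\alpha_j\in\{1,2,\dots\}^C$. Choose real numbers $c_\alpha$ with $|c_\alpha|\le1/\alpha!$ that are invariant under permutations of $\alpha_2,\dots,\alpha_k$, and whose values on distinct orbits are algebraically independent over $\mathbb Q$. This can be done one orbit at a time, since each choice excludes only countably many numbers.

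The series $f(z_1,\dots,z_k)=\sum_\alpha c_\alpha z^\alpha$ is entire. It is symmetric in $z_2,\dots,z_k$ and vanishes whenever some $z_j$ is zero. Let $\mu_{\mathcal K}$ equal $(f,0,\dots,0)$ on hyperedges of size $k$ and zero on the others, and let $\eta_{\mathcal K}(x,s)=s$.

Fix $v\in e\in\mathcal E_k$. When all features outside $e$ are zero, the first output at $v$ is $f$ applied to the features of $e$. Thus every $\alpha!\,c_\alpha$ is a derivative of the layer at the origin.

**Step 3: counting.** The tuples $\alpha$ with all entries at most $R$ supply at least $R^{kC}/(k-1)!$ algebraically independent derivatives, all of order at most $kCR$. If a network agreed with the layer on a nonempty open set, Lemmas A.2 and A.3 would give

$$\frac{R^{kC}}{(k-1)!}\le2LN^dw\,(kCR+1)^{dw}\qquad\text{for all }R\ge1 .$$

This fails for large $R$, because $dw<kC$. $\square$

### A.5 Robustness to approximation

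We use Warren's bound in the following form [18, 19]. If $M\ge P$ and $\Delta\ge1$, then $M$ real polynomials of degree at most $\Delta$ in $P$ variables realize at most $(8e\Delta M/P)^P$ sign patterns in $\{-,0,+\}^M$.

**Lemma A.8 (Few patterns).** *Suppose that the derivatives $D_S\mathcal G$ have a description with $P$ parameters and degree $\Delta$, where $P\le M/(100\log(8e\Delta))$. Then, with probability at least $1-e^{-M/16}$, property 1 of Theorem 3.3 holds for all networks of these dimensions.*

*Proof.* Put $t=M/P$, so that $t\ge100\log(8e\Delta)>300$. Apply Warren's bound to the polynomials describing $D_S\mathcal G-1/2$. Over all networks and all inputs, the logarithm of the number of outcomes of the $M$ tests is at most

$$M\,\frac{\log(8e\Delta)+\log t}{t}\le\frac M{16}.$$

By Hoeffding's inequality, a fixed outcome makes at most $M/4$ errors with probability at most $e^{-M/8}$. A union bound finishes the proof. $\square$

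**Lemma A.9 (From derivatives to values).** *Let $\mathcal K$ be $k$-uniform. If $\mathcal G$ satisfies the derivative bound of Theorem 3.3(2) and misclassifies some set $S$ at $X=0$, then it satisfies the error bound stated there.*

*Proof.* We have $|D_S(\mathcal G-\Pi_{\mathcal K})(0)|\ge1/2$. Let $v=\min S$ and $\tau=1/(4kB)$. Consider the cube on which $0\le x_u\le\tau$ for $u\in S\setminus\{v\}$ and all other coordinates are zero.

On this cube, $D_S\Pi_{\mathcal K}$ is constant, and $D_S\mathcal G$ differs from its value at the origin by at most $(k-1)\tau B\le1/4$. Hence $D_S(\mathcal G-\Pi_{\mathcal K})$ has constant sign and absolute value at least $1/4$.

Its integral over the cube is an alternating sum of the values of $(\mathcal G-\Pi_{\mathcal K})_v$ at the $2^{k-1}$ corners. One of those values therefore has absolute value at least $\frac14(\tau/2)^{k-1}=\frac14(8kB)^{-(k-1)}$. $\square$

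*Proof of Theorem 3.3.* Take $c'_k<2^{-k}$, and let $L$ be the integer part of the right side of (5). If $L=0$ there is nothing to prove. This is the case whenever $N\ge m^\beta$, so we may assume $N<m^\beta$ and $L\ge1$. Identity layers extend any shallower network to depth $L$. Recall that $\nu=n$ and $M\ge n^k/k^k$.

If the first term attains the maximum in (5), Corollary A.6(1) gives $\Delta=k+1$ and $P\le c'_k\,O_k(n^k)$.

Otherwise, Corollary A.6(2) gives $\Delta=2kL$ and $P\le c'_k\,O_k(n^k/\log n)$. Here $L\le\Phi\le2^dn^k$, so $\log(8e\Delta)=O_k(\log n)$.

In both cases, the hypothesis of Lemma A.8 holds once $c'_k$ is small enough in terms of $k$. This proves property 1, and Lemma A.9 gives property 2. $\square$

### A.6 The single-layer setting

**Lemma A.10 (Lei et al. [1, Theorem A.10]).** *If every hypergraph layer on $\mathcal K$ with output dimension two has the pairwise form in Proposition 3.4, then for each $v$ there is $R_v\subseteq\{0,\dots,|U_v|\}$ with $\mathcal F_v=\{A\subseteq U_v:|A|\in R_v\}$.*

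*Proof of Proposition 3.4.* **Necessity.** Take $R_v$ from Lemma A.10. Consider the layer with $\eta_{\mathcal K}(x,s)=s$ and

$$\mu_{\mathcal K}(x,\mathcal B)=\Big(\sum_{z\in\mathcal B}z_1,\ \mathbf 1[|\mathcal B|=0],\dots,\mathbf 1[|\mathcal B|=n-1]\Big),$$

and let $G$ be the graph of a pairwise representation.

The first output at $v$ is a linear form in the variables $x_{u,1}$. Its coefficients are positive for $u\in U_v$ and zero otherwise, so $U_v\subseteq N_G(v)$. A pairwise layer is symmetric in the neighbors of $v$, and $U_v$ is nonempty. Hence $N_G(v)=U_v$.

At $X=0$, the pairwise output depends only on the degree $|U_v|$. The last $n$ output coordinates determine $R_v$. Thus $R_v$ is a function of $|U_v|$.

**Sufficiency.** Define $G$ by $N_G(v)=U_v$. Let $\mu_G(x,z)$ list all monomials in $z$ of degree at most $n$, including the constant.

The aggregate determines the size of the multiset of neighbor features. By Newton's identities, it also determines the image of that multiset under every linear form. It therefore determines the multiset itself, since for any two finite multisets some linear form is injective on the union of their supports.

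Under the stated condition, $\mathcal T(X)_v$ is a function of $x_v$ and this multiset, and the function is the same for all $v$. This defines $\eta_G$. $\square$

### A.7 Scope of the network model

**Remark A.11 (Attention and discrete choices).** Softmax attention has the form (2). One aggregates the exponentially weighted values and their normalizers, and divides in the update. The width must then accommodate one normalizer per head. Hidden dimensions inside a gate are not counted.

The exact lower bounds also allow ReLU, channel-wise maxima and top-$k$ neighbor selection. Suppose that a forward pass branches finitely often, each time on the sign of a smooth function of quantities already computed. On an open set where the earlier branches are fixed, the next such function either vanishes identically or has constant sign on a smaller open set. By induction, all branches are fixed on some nonempty open subset of the region of agreement.

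On that subset, a maximum or a neighbor selection is a sum of masked messages. A gate that is smooth near its point of evaluation agrees there with a globally smooth function. After shrinking the subset once more, the model is a network (2). Theorem 3.1(2) and the negative half of Theorem 3.2 therefore apply to it.

**Remark A.12 (Why width and regularity must be restricted).** With $w\ge nC$, one pairwise layer delivers the whole input to every vertex, so it computes every smooth layer.

Smoothness cannot be relaxed to continuity either. For $n\ge2$, Kolmogorov's theorem [20] provides fixed continuous functions $\varphi_{j,u}$ such that every continuous function on $[0,1]^n$ equals

$$\sum_{j=1}^{2n+1}g_j\Big(\sum_u\varphi_{j,u}(x_u)\Big)$$

for suitable continuous $g_j$. Assign at most three inner sums to each vertex. A pairwise network with continuous gates, $N=n$, width three and depth two then computes any continuous map $[0,1]^n\to\mathbb R^n$. Its gates can be approximated uniformly on compact sets by smooth ones. Hence some regularity bound, such as $B$ in Theorem 3.3(2), is needed for a lower bound on the uniform error.

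## B Discussion

**Advantages.** The lower bounds allow unrelated gates at every position and unlimited computation inside each gate. In Theorem 3.1 the hard layer is explicit, no hypergraph of positive density is exempt, and the two bounds match simultaneously in $n$, $C$, $w$ and $N$.

**Scope and limitations.** Theorem 3.1 is tight for the hardest layer, at fixed rank and constant density. For sparse hypergraphs its bounds differ by a factor of order $1/\delta$, and we do not determine the optimal depth. In particular, it does not show that the sparse hypergraphs used in the backbone of [1] are expensive to simulate. The approximate bound loses a factor $\log n$ outside the range where the first term of (5) is tight. Its error is absolute and inverse-polynomial in $B$, rather than a constant fraction of the output. All results concern real-valued features, and they give no lower bound for finite-precision networks on discrete inputs.
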